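# Bi-objective control problems with Bolza and maximum running cost: a Hamilton–Jacobi characterization of the Pareto front without convexification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the simultaneous minimization of a Bolza cost and a maximum running cost over a finite horizon. The control set is compact, the data are locally Lipschitz with the usual growth, and no convexity is assumed. The known Hamilton–Jacobi–Bellman characterization describes the Pareto front of the convexified problem. We characterize exactly the Pareto front of the original problem, as well as its weak and ε-Pareto fronts. We use finite-dimensional equations in which $n$ linear filters of the control are added to the state. A cost vector is attained if and only if one sequence of filter rates passes a level set test for every $n$. After a generic time-dependent perturbation of the running cost, one filter suffices to determine the properly efficient points, for all initial conditions. In general the quantifier over sequences cannot be removed: the nonempty Pareto fronts are exactly the nonempty bounded analytic antichains of the plane, and non-Borel fronts occur with smooth data.

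## KEYWORDS

Multi-objective optimal control; Hamilton–Jacobi–Bellman equations; Nonconvex dynamics; Maximum running cost; Analytic sets.

## 1 Introduction

Dynamic programming describes the value of an optimal control problem as the viscosity solution of a Hamilton–Jacobi–Bellman (HJB) equation, both for Bolza costs [2] and for maximum running costs [3]. Here we consider one cost of each kind:

$$\inf_{\mathbf u}\ \Big(\varphi(\mathbf y(T))+\int_t^T\ell(s,\mathbf y(s),\mathbf u(s))\,ds,\ \ \max_{s\in[t,T]}\psi(\mathbf y(s))\Big),\qquad \dot{\mathbf y}=f(\mathbf y,\mathbf u),\quad \mathbf y(t)=x .$$

The object of interest is the Pareto front, formed by the attainable cost vectors that no other attainable vector dominates.

Several HJB approaches to such fronts exist. Kumar and Vladimirsky [15] add budget variables to the state. Guigue [12, 13] characterizes and approximates the minimal points of the closure of the attainable set. Désilles and Zidani [8] adapt the level set method of [1] to multi-objective problems with state constraints, and Chorobura [6] treats the infinite horizon. For static problems, Liu, Chen, Lee and Darbon [16] explore the weak front through a Hopf–Lax formula.

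The closest work is that of Chorobura and Zidani [7]. Their Theorem 5.6 extracts the Pareto front of the *convexified* problem from the zero sublevel set of an auxiliary value function $w$. For the original problem they obtain inclusions and ε-Pareto solutions. This restriction is inherent in the method. The sublevel sets of a continuous function are closed, and $w$ is the same for both problems. Thus $w$ does not tell whether a point of the convexified front is attained by an admissible control or only approached by chattering. Moreover, the original front may contain points far from the convexified one (Remark 9.3).

This paper removes the convexification, under assumptions implied by those of [7].

- Theorem 5.1, the main result, characterizes the Pareto front of the original problem by HJB equations, for every initial condition. It contains the characterization of [7], and it extends to finitely many objectives and to state constraints (Remark 5.3).
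- Theorem 6.1 gives exact formulas for the weak and ε-Pareto fronts. Theorem 7.1 produces exact Pareto controls as strong limits.
- Theorem 8.3 shows that, after a generic time-dependent perturbation of $\ell$, equations in a fixed dimension determine the properly efficient points for all initial conditions.
- Theorem 9.1 identifies the nonempty sets that occur as Pareto fronts. It shows that the uncountable union in Theorem 5.1 is unavoidable.

The main idea is to measure the high-frequency energy of the control by linear filters, and to charge it to a budget variable. This makes strong compactness of the controls visible to dynamic programming. The compactness lemma behind it is a form of the Fourier criterion in [18]. Measuring chattering by a variance is classical for Young measures and is close to Bressan's likelihood [5]. The genericity argument follows the strategy of Bernard and Contreras [4] for Mather measures.

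Section 2 collects facts on minimal points, and Section 3 states the problem. The auxiliary problems are introduced in Section 4. Sections 5 and 6 characterize the fronts, and Section 7 deals with reconstruction. Section 8 treats the case of one filter. Section 9 contains the examples, and Section 10 concludes.

**Notations.** The norm $|\cdot|$ is Euclidean, $a\vee b=\max(a,b)$, $a^+=a\vee0$, $\mathbf 1=(1,1)$ and $\inf\emptyset=+\infty$. Inequalities $\le$ and $<$ between vectors are componentwise. $\mathcal H^1$ is the one-dimensional Hausdorff outer measure. A set is *analytic* if it is a continuous image of a Polish space.

## 2 Pareto optimality

We say that $z'$ *dominates* $z$ if $z'\le z$ and $z'\ne z$. An *antichain* is a set in which no point dominates another.

**Definition 2.1.** Let $A\subset\mathbb R^2$, $z\in A$ and $\varepsilon\ge0$.

- The point $z$ is *ε-Pareto* if no point of $A$ dominates $z-\varepsilon\mathbf 1$. It is *weakly ε-Pareto* if no $z'\in A$ satisfies $z'<z-\varepsilon\mathbf 1$ [17]. For $\varepsilon=0$ these are the Pareto and weak Pareto points. The set of Pareto points is denoted by $\operatorname{Min}A$.
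- The point $z$ is *properly efficient* [11], written $z\in\operatorname{Prop}A$, if there is $\kappa>0$ such that, for all $z'\in A$,
$$z_1'+\kappa(z_2'-z_2)^+\ge z_1,\qquad z_2'+\kappa(z_1'-z_1)^+\ge z_2. \tag{1}$$

Clearly $\operatorname{Prop}A\subset\operatorname{Min}A$. Since (1) is a closed condition on $z'$, we also have $\operatorname{Prop}A=A\cap\operatorname{Prop}\overline A$.

**Lemma 2.2.** *Let $A\subset\mathbb R^2$ be bounded and let $Z=A+\mathbb R^2_+$. Set*
$$\eta_1(\zeta)=\inf\{\gamma:(\zeta,\gamma)\in Z\},\qquad \eta_2(\zeta)=\inf\{\gamma:(\gamma,\zeta)\in Z\}. \tag{2}$$

*(i) $\operatorname{Min}A=\operatorname{Min}Z=\{z\in Z: z_2=\eta_1(z_1),\ z_1=\eta_2(z_2)\}$.*

*(ii) $\operatorname{Min}\overline A$ is Borel, and $Z\cap\operatorname{Min}\overline A=A\cap\operatorname{Min}\overline A=\operatorname{Min}A\cap\operatorname{Min}\overline A$.*

*(iii) $\operatorname{Min}A\setminus\operatorname{Min}\overline A$ is at most countable.*

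*Proof.* (i) The first equality is immediate. As $Z+\mathbb R_+^2=Z$, a point of $Z$ is dominated in $Z$ exactly when one of its coordinates can be lowered, with the other fixed, without leaving $Z$.

(ii) The non-minimal points of $\overline A$ form the union over $j\ge1$ of the compact sets
$$\{z\in\overline A:\ \exists z'\in\overline A,\ z'\le z,\ |z-z'|\ge1/j\}.$$
If $z\in\operatorname{Min}\overline A$ and $a\le z$ with $a\in A$, then $a=z$. This gives the equalities.

(iii) Let $z$ belong to the difference, and choose $z'\in\overline A$ dominating it. We cannot have $z'<z$, since a point of $A$ near $z'$ would then dominate $z$. So $z'$ and $z$ share one coordinate. By symmetry it suffices to count the points for which $z_1'=z_1$ and $z_2'<z_2$.

Let $z,\zeta$ be two of them, with $z_1<\zeta_1$. Since $z'<\zeta$ is also impossible, we have $\zeta_2\le z_2'$. Hence the nonempty open intervals $(z_2',z_2)$ are pairwise disjoint, and there are at most countably many. □

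## 3 Problem statement

Let $T>0$ and let $U\subset\mathbb R^M$ be compact and nonempty. We make the following assumptions, with constants $c>0$ and $m\ge1$.

**(H₁)** $f:\mathbb R^N\times U\to\mathbb R^N$ is continuous, locally Lipschitz in $x$ uniformly in $u$, and $|f(x,u)|\le c(1+|x|)$.

**(H₂)** $\varphi:\mathbb R^N\to\mathbb R$ is locally Lipschitz.

**(H₃)** $\ell:[0,T]\times\mathbb R^N\times U\to\mathbb R$ is continuous, locally Lipschitz in $(s,x)$ uniformly in $u$, and $|\ell(s,x,u)|\le c(1+|x|^m)$.

**(H₄)** $\psi:\mathbb R^N\to\mathbb R$ is locally Lipschitz.

Let $\mathcal U_t$ be the set of measurable controls $\mathbf u:[t,T]\to U$. It is a closed subset of $L^2(t,T;\mathbb R^M)$. Let $\mathbf y$ solve $\dot{\mathbf y}=f(\mathbf y,\mathbf u)$, $\mathbf y(t)=x$, and put
$$\Phi(\mathbf u)=\varphi(\mathbf y(T))+\int_t^T\ell(s,\mathbf y,\mathbf u)\,ds,\qquad \Psi(\mathbf u)=\max_{s\in[t,T]}\psi(\mathbf y(s)),\qquad J=(\Phi,\Psi).$$
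The problem is
$$\text{minimize } J(\mathbf u)\ \text{ over }\ \mathbf u\in\mathcal U_t. \tag{MOP}$$
Its attainable set is $\mathcal A(t,x)=J(\mathcal U_t)$. We write $\mathcal F$, $\mathcal F_w$, $\mathcal F^\varepsilon$, $\mathcal F^\varepsilon_w$ and $\mathcal F_p$ for the Pareto, weak Pareto, ε-Pareto, weak ε-Pareto and properly efficient points of $\mathcal A$. The argument $(t,x)$ is omitted when it is fixed.

Let $\mathcal R_t$ be the set of relaxed controls, that is, of measurable families $\mu=(\mu_s)_{s\in[t,T]}$ of probability measures on $U$. They act by averaging $f$ and $\ell$. We use the following classical facts [19, Chapters IV and VI].

- $\mathcal R_t$ is compact and metrizable for the weak-∗ topology, and $\mathcal U_t$ is dense in it.
- The trajectory and the running integrals depend continuously on $\mu$, in the uniform norm.

Convergence in $L^2$ implies convergence in $\mathcal R_t$, so $J$ is also continuous on $\mathcal U_t\subset L^2$.

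It follows that $\mathcal A^\#:=J(\mathcal R_t)=\overline{\mathcal A}$ is compact. Put $\mathcal F^\#=\operatorname{Min}\mathcal A^\#$ and $\mathcal F_p^\#=\operatorname{Prop}\mathcal A^\#$. The set $\mathcal F^\#$ is the convexified front of [7], because the slack variable used there can only increase the first cost.

The auxiliary function of [7] is
$$w(t,x,z)=\inf_{\mathbf u\in\mathcal U_t}\big[(\Phi(\mathbf u)-z_1)\vee(\Psi(\mathbf u)-z_2)\big].$$
It is 1-Lipschitz in $z$, and for $a\in\mathbb R$ it satisfies
$$\{w\le0\}=\mathcal A^\#+\mathbb R^2_+,\qquad \{w<0\}=\mathcal A+\operatorname{int}\mathbb R^2_+,\qquad w(t,x,z+a\mathbf 1)=w(t,x,z)-a. \tag{3}$$
In particular $w$ determines $\mathcal F^\#$ and $\mathcal F^\#_p$, and it vanishes on $\mathcal F\cup\mathcal F^\#$.

## 4 Auxiliary control problems

### 4.1 Filters of the control

For $\nu>0$ and $\mathbf v\in L^2(t,T;\mathbb R^M)$, let $\boldsymbol\xi$ solve $\dot{\boldsymbol\xi}=\nu(\mathbf v-\boldsymbol\xi)$, $\boldsymbol\xi(t)=0$. Define
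$$E_\nu(\mathbf v)=\int_t^T\mathbf v\cdot(\mathbf v-\boldsymbol\xi)\,ds .$$
Let $\Lambda$ be the set of strictly increasing sequences $\lambda=(\lambda_k)_{k\ge1}$ of positive integers. For $\lambda\in\Lambda$, put $R_n^\lambda=\sum_{k=1}^nE_{\lambda_k}$.

**Lemma 4.1.** *(i) We have $E_\nu(\mathbf v)\ge\|\mathbf v-\boldsymbol\xi\|^2_{L^2(t,T)}$. The map $\nu\mapsto E_\nu(\mathbf v)$ is nonincreasing and tends to $0$ as $\nu\to\infty$.*

*(ii) Let $\lambda\in\Lambda$, and let $\mathbf u_n\in\mathcal U_t$ satisfy $R_n^\lambda(\mathbf u_n)\le C$ for all $n$. Then $\{\mathbf u_n\}$ is relatively compact in $\mathcal U_t$ for the $L^2$ norm.*

*Proof.* (i) Extend $\mathbf v$ by zero, and solve the filter equation on $\mathbb R$ with $\boldsymbol\xi=0$ before $t$. The Fourier transform of $\mathbf v-\boldsymbol\xi$ is $\frac{i\omega}{\nu+i\omega}\hat{\mathbf v}$. The real part and the squared modulus of this multiplier both equal $\omega^2/(\nu^2+\omega^2)$. By Plancherel's theorem,
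$$E_\nu(\mathbf v)=\frac1{2\pi}\int_{\mathbb R}\frac{\omega^2}{\nu^2+\omega^2}\,|\hat{\mathbf v}(\omega)|^2\,d\omega=\|\mathbf v-\boldsymbol\xi\|_{L^2(\mathbb R)}^2 .$$
The assertions follow, the last one by dominated convergence.

(ii) Let $r=\max_U|u|$. For $n\ge k$, part (i) gives $kE_{\lambda_k}(\mathbf u_n)\le R_n^\lambda(\mathbf u_n)\le C$. So $\mathbf u_n$ is within $L^2$ distance $\sqrt{C/k}$ of its $k$-th filter. That filter is bounded by $r$ and is $2r\lambda_k$-Lipschitz. For fixed $k$, such functions form a compact subset of $L^2$. As $k$ is arbitrary, $\{\mathbf u_n\}$ is totally bounded. Finally, $\mathcal U_t$ is closed. □

### 4.2 The HJB equations

Fix $n$ and the rates $\lambda_1,\dots,\lambda_n$. The augmented state is $X=(x,z,\xi_1,\dots,\xi_n,b)\in\mathbb R^d$, where $z\in\mathbb R^2$, $\xi_k\in\mathbb R^M$, $b\in\mathbb R$ and $d=N+3+nM$. Its dynamics and Hamiltonian are
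$$g(s,X,u)=\Big(f(x,u),\ -\ell(s,x,u),\ 0,\ \big(\lambda_k(u-\xi_k)\big)_{k\le n},\ -\sum_{k\le n}u\cdot(u-\xi_k)\Big),$$
$$\mathcal H(s,X,p)=\max_{u\in U}\big(-g(s,X,u)\cdot p\big).$$
Let $\mathbf X$ be the trajectory starting from $(t,X)$. Put
$$h(X)=\psi(x)-z_2,\qquad \gamma(X)=(\varphi(x)-z_1)\vee(-b),\qquad \bar\gamma(X)=|\varphi(x)-z_1|\vee(-b).$$
We define three value functions:
$$W(t,X)=\inf_{\mathbf u\in\mathcal U_t}\Big[\gamma(\mathbf X(T))\vee\max_{[t,T]}h(\mathbf X)\Big],\qquad \overline W(t,X)=\inf_{\mathbf u\in\mathcal U_t}\Big[\bar\gamma(\mathbf X(T))\vee\max_{[t,T]}h(\mathbf X)\Big],$$
$$\widetilde W(t,X)=\inf_{\mathbf u\in\mathcal U_t}\Big[\bar\gamma(\mathbf X(T))\vee\big|\max_{[t,T]}h(\mathbf X)\big|\Big].$$
The last two are used only in Section 6.

**Theorem 4.2.** *Suppose (H₁)–(H₄). The three functions are locally Lipschitz. The functions $W$ and $\overline W$ are the unique continuous viscosity solutions of*
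$$\min\big(-\partial_tv+\mathcal H(t,X,Dv),\ v-h\big)=0\quad\text{in }(0,T)\times\mathbb R^d, \tag{4}$$
*with terminal data $\gamma\vee h$ and $\bar\gamma\vee h$, respectively. With $G=\overline W\vee(-h)$, the function $\widetilde W$ is the unique continuous viscosity solution of*
$$\min\Big(\max\big(-\partial_tv+\mathcal H(t,X,Dv),\ v-G\big),\ v-h\Big)=0,\qquad v(T,\cdot)=G(T,\cdot). \tag{5}$$

Equations of the types (4) and (5) are known; see [1, 3] and [10]. We give the proof because $g$ need not have linear growth.

*Proof.* The system is triangular, so its trajectories are bounded, locally uniformly in the initial point. Gronwall's lemma then gives the Lipschitz continuity.

**Step 1. The equations hold.** We have $|\max h(\mathbf X)|=\max h(\mathbf X)\vee\min_\tau(-h(\mathbf X(\tau)))$. Splitting the control at time $\tau$ gives
$$\widetilde W(t,X)=\inf_{\mathbf u,\ \tau\in[t,T]}\Big[\max_{[t,\tau]}h(\mathbf X)\vee G(\tau,\mathbf X(\tau))\Big].$$
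The functions $W$ and $\overline W$ have the same form, with $G=+\infty$ for $\tau<T$ and $G(T,\cdot)$ equal to their terminal data. For this choice, (5) reduces to (4).

Let $v$ be any of the three functions. Then $h\le v\le G$. Concatenating controls gives, for every $\mathbf u$,
$$v(t,X)\le\max_{[t,t+\delta]}h(\mathbf X)\vee v(t+\delta,\mathbf X(t+\delta)).$$
If $v(t,X)>h(X)$, it follows that $v(t,X)\le v(t+\delta,\mathbf X(t+\delta))$ for small $\delta$. Taking constant controls yields $-\partial_tv+\mathcal H\le0$ in the viscosity sense.

If $v(t,X)<G(t,X)$ and $\delta$ is small, all nearly optimal pairs $(\mathbf u,\tau)$ have $\tau>t+\delta$. Hence $v(t,X)\ge\inf_{\mathbf u}v(t+\delta,\mathbf X(t+\delta))$, which yields $-\partial_tv+\mathcal H\ge0$. Together these statements give (5).

**Step 2. Comparison.** Let $v_1$ be a continuous subsolution and $v_2$ a continuous supersolution, with $v_1\le v_2$ at time $T$. Suppose that $v_1>v_2$ at some point $(t_0,X_0)$. We may take $0<t_0<T$.

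On the open set $O=\{v_1>v_2\}\cap\{0<t<T\}$ we have $v_1>v_2\ge h$. So $v_1\le G$ and $-\partial_tv_1+\mathcal H\le0$ on $O$. Then $v_2<G$, and so $-\partial_tv_2+\mathcal H\ge0$ on $O$.

The function $\Theta(X)=(1+|x|^2+|\xi|^2)^m+|z|^2+b^2$ satisfies $|g\cdot D\Theta|\le C\Theta$ for some $C$. Put $\theta(t,X)=\chi(e^{-Ct}\Theta(X))$. Here $\chi\ge0$ is $C^1$ and nondecreasing. It is chosen so that $\theta(t_0,X_0)=0$ and $v_1-v_2-\theta\to-\infty$ as $|X|\to\infty$, uniformly in $t$. Then $\partial_t\theta+g\cdot D\theta\le0$ for every $u$. Therefore $\hat v=v_1-\theta-\delta/t$ satisfies
$$-\partial_t\hat v+\mathcal H(t,X,D\hat v)\le-\delta/T^2\quad\text{on }O.$$

For small $\delta>0$, the function $\hat v-v_2$ has a positive maximum, attained on a compact subset of $O$. Near that set,
$$|\mathcal H(t,X,p)-\mathcal H(t',X',p)|\le L(|t-t'|+|X-X'|)\,|p|.$$
The usual doubling of variables [2, Chapter III] now gives $\delta/T^2\le0$, a contradiction. □

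## 5 Characterization of the Pareto front of the original problem

We start the filters at $0$ and the budget at $1$. For $\lambda\in\Lambda$ and $n\ge1$, let $w_n^\lambda(t,x,z)=W(t,x,z,0,1)$, where $W$ solves (4) with rates $\lambda_1,\dots,\lambda_n$. By the definition of $W$,
$$w_n^\lambda(t,x,z)=\inf_{\mathbf u\in\mathcal U_t}\Big[(\Phi(\mathbf u)-z_1)\vee(\Psi(\mathbf u)-z_2)\vee\big(R_n^\lambda(\mathbf u)-1\big)\Big]. \tag{6}$$
By Lemma 4.1, $w\le w_1^\lambda\le w_2^\lambda\le\cdots$, and $w_n^\lambda$ is nonincreasing in each $\lambda_k$. Define
$$\mathcal Z(t,x)=\bigcup_{\lambda\in\Lambda}\ \bigcap_{n\ge1}\ \{z\in\mathbb R^2:\ w_n^\lambda(t,x,z)\le0\}. \tag{7}$$
Let $\eta_1,\eta_2$ be given by (2) with $Z=\mathcal Z(t,x)$. These objects are built only from solutions of (4).

**Theorem 5.1.** *Suppose (H₁)–(H₄), and fix $(t,x)\in[0,T]\times\mathbb R^N$.*

*(i) A vector $z$ belongs to $\mathcal Z(t,x)$ if and only if some $\mathbf u\in\mathcal U_t$ satisfies $\Phi(\mathbf u)\le z_1$ and $\Psi(\mathbf u)\le z_2$.*

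*(ii) The Pareto front of the original problem (MOP) is*
$$\mathcal F(t,x)=\{z\in\mathcal Z(t,x):\ z_2=\eta_1(z_1),\ z_1=\eta_2(z_2)\}.$$
*In particular, (MOP) has a Pareto optimal solution if and only if this set is nonempty.*

*(iii) A point $z\in\mathcal F^\#(t,x)$ belongs to $\mathcal F(t,x)$ if and only if there is $\lambda\in\Lambda$ with $w_n^\lambda(t,x,z)=0$ for all $n$. At most countably many points of $\mathcal F(t,x)$ lie outside $\mathcal F^\#(t,x)$.*

*Proof.* (i) Let $J(\mathbf u)\le z$. By Lemma 4.1(i), there is $\lambda\in\Lambda$ with $E_{\lambda_k}(\mathbf u)\le2^{-k}$ for all $k$. Then $R_n^\lambda(\mathbf u)\le1$, and (6) gives $w_n^\lambda(t,x,z)\le0$ for all $n$.

Conversely, suppose that $w_n^\lambda(t,x,z)\le0$ for all $n$. By (6), there are $\mathbf u_n\in\mathcal U_t$ with
$$J(\mathbf u_n)\le z+\tfrac1n\mathbf 1,\qquad R_n^\lambda(\mathbf u_n)\le1+\tfrac1n .$$
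By Lemma 4.1(ii), a subsequence converges in $L^2$ to some $\mathbf u\in\mathcal U_t$. The continuity of $J$ gives $J(\mathbf u)\le z$.

(ii) By (i), $\mathcal Z=\mathcal A+\mathbb R^2_+$. Apply Lemma 2.2(i).

(iii) On $\mathcal F^\#$ we have $w_n^\lambda\ge w=0$. Apply (i) and Lemma 2.2(ii)–(iii). □

**Remark 5.2.** If $\mathcal A$ is closed, then $\mathcal Z=\{w\le0\}$ by (3). Part (ii) then becomes the formula of [7, Theorem 5.6(i)]. The convexified problem is such an instance of (MOP), with a control consisting of $N+2$ points of $U$ and their weights.

**Remark 5.3.** Consider $p$ objectives $J_i$, each of Bolza type or of the form $\max_s\psi_i(\mathbf y(s))$, with data as in (H₁)–(H₄). Add a constraint $\mathbf y(s)\in K$, where $K$ is closed and nonempty. Introduce one variable $z_i$ for each objective. Take $h=\operatorname{dist}(\cdot,K)\vee\max_i(\psi_i-z_i)$, and include all terminal costs in $\gamma$. The proof for (4) is unchanged, and (6) becomes
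$$w_n^\lambda=\inf_{\mathbf u}\Big[\max_i(J_i(\mathbf u)-z_i)\vee\max_s\operatorname{dist}(\mathbf y(s),K)\vee(R_n^\lambda(\mathbf u)-1)\Big].$$
The first two terms are continuous on $\mathcal U_t$. So the proof of (i) shows that $z\in\mathcal Z$ exactly when a feasible control satisfies $J(\mathbf u)\le z$. The front consists of the $z\in\mathcal Z$ such that $z-\delta e_i\notin\mathcal Z$ for all $\delta>0$ and all coordinate vectors $e_i$. Neither convexity nor controllability is needed.

The sequence $\lambda$ in Theorem 5.1 depends on $z$. However, a single sequence recovers all of the front except a part of small length.

**Theorem 5.4.** *Suppose (H₁)–(H₄), and fix $(t,x)$ and $\varepsilon>0$. There is $\lambda\in\Lambda$ such that the set*
$$\mathcal F_\lambda=\{z\in\mathcal F^\#:\ w_n^\lambda(t,x,z)=0\ \text{for all }n\}$$
*is contained in $\mathcal F$ and satisfies $\mathcal H^1(\mathcal F\setminus\mathcal F_\lambda)\le\varepsilon$.*

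*Proof.* We use the argument of Choquet's capacitability theorem [14]. By (3), the set $\{w=0\}$ is the Lipschitz curve $a\mapsto(a,-a)+w(t,x,a,-a)\mathbf 1$. It contains the bounded set $\mathcal F^\#$, so $\mathcal H^1(\mathcal F^\#)<\infty$.

Let $Y_0=\mathcal F\cap\mathcal F^\#$. For each $z\in Y_0$, choose $\mathbf u_z$ with $J(\mathbf u_z)=z$. Given $Y_{k-1}$, the sets $\{z\in Y_{k-1}:E_\nu(\mathbf u_z)\le2^{-k}\}$ increase to $Y_{k-1}$ as $\nu\to\infty$. Being a regular outer measure, $\mathcal H^1$ is continuous along increasing sequences of arbitrary sets. We can therefore choose $\lambda_1<\lambda_2<\cdots$ inductively so that
$$Y_k=\{z\in Y_{k-1}:E_{\lambda_k}(\mathbf u_z)\le2^{-k}\}\quad\text{satisfies}\quad\mathcal H^1(Y_k)>\mathcal H^1(Y_0)-\varepsilon.$$

The Borel sets $\mathcal F^\#\cap\{w_n^\lambda\le0\}$ contain $Y_n$ and decrease to $\mathcal F_\lambda$. Hence $\mathcal H^1(\mathcal F_\lambda)\ge\mathcal H^1(Y_0)-\varepsilon$. By Theorem 5.1(iii), $\mathcal F_\lambda\subset Y_0$ and $\mathcal F\setminus Y_0$ is countable. As $\mathcal F_\lambda$ is Borel, the estimate follows. □

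## 6 Weak and ε-Pareto fronts of the original problem

Weak and approximate Pareto points need not be minimal. To find them we need the attainable set itself. Let $\widetilde w_n^\lambda(t,x,z)=\widetilde W(t,x,z,0,1)$, where $\widetilde W$ solves (5). Then
$$\widetilde w_n^\lambda(t,x,z)=\inf_{\mathbf u\in\mathcal U_t}\Big[|\Phi(\mathbf u)-z_1|\vee|\Psi(\mathbf u)-z_2|\vee\big(R_n^\lambda(\mathbf u)-1\big)\Big].$$

**Theorem 6.1.** *Suppose (H₁)–(H₄), and fix $(t,x)$ and $\varepsilon\ge0$. Then*
$$\mathcal A=\bigcup_{\lambda\in\Lambda}\bigcap_{n\ge1}\{z:\ \widetilde w_n^\lambda(t,x,z)=0\},$$
*and*
$$\mathcal F_w=\mathcal A\cap\{w=0\},\qquad \mathcal F_w^\varepsilon=\mathcal A\cap\{-\varepsilon\le w\le0\},\qquad \mathcal F^\varepsilon=\{z\in\mathcal A:\ z-\varepsilon\mathbf 1\notin\mathcal Z\setminus\mathcal F\}.$$

*Proof.* If $J(\mathbf u)=z$, choose $\lambda$ with $E_{\lambda_k}(\mathbf u)\le2^{-k}$ for all $k$. Then every $\widetilde w_n^\lambda$ vanishes at $z$. Conversely, if they all vanish, there are controls with $J(\mathbf u_n)\to z$ and $R_n^\lambda(\mathbf u_n)\le2$. Lemma 4.1(ii) provides a limit $\mathbf u\in\mathcal U_t$ with $J(\mathbf u)=z$.

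We have $w\le0$ on $\mathcal A$. By (3), some $z'\in\mathcal A$ satisfies $z'<z-\varepsilon\mathbf 1$ exactly when $w(t,x,z)+\varepsilon<0$. This proves the formulas for $\mathcal F_w^\varepsilon$ and $\mathcal F_w$. Finally, the vectors dominated by a point of $\mathcal A$ are precisely those of $\mathcal Z\setminus\mathcal F$. □

The formulas for $\mathcal F_w^\varepsilon$ and $\mathcal F^\varepsilon$ replace the inclusions of [7, Theorem 6.1(i)] by equalities.

## 7 Reconstruction of Pareto optimal controls

Minimizing sequences for $w$ may chatter, even when the target point is attained by an admissible control. The filters prevent this.

**Theorem 7.1.** *Suppose (H₁)–(H₄). Let $z\in\mathcal F(t,x)$, and let $\lambda\in\Lambda$ satisfy $w_n^\lambda(t,x,z)\le0$ for all $n$. Let $\mathbf u_n$ be $\delta_n$-optimal in (6), with $\delta_n\to0$. Then $\{\mathbf u_n\}$ is relatively compact in $L^2$. Every cluster point $\mathbf u$ is Pareto optimal for (MOP), with $J(\mathbf u)=z$. Along a subsequence converging to $\mathbf u$, the trajectories converge in $W^{1,1}$.*

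*Conversely, every control with $J(\mathbf u)=z$ is optimal in (6) for all $n$, for a suitable $\lambda$.*

*Proof.* We have $R_n^\lambda(\mathbf u_n)\le1+\delta_n$ and $J(\mathbf u_n)\le z+\delta_n\mathbf 1$. Lemma 4.1(ii) gives the compactness. Each cluster point satisfies $J(\mathbf u)\le z$, and equality holds because $z$ is minimal. Along the subsequence, $\mathbf y_n\to\mathbf y$ uniformly. The bounded functions $f(\mathbf y_n,\mathbf u_n)$ converge in measure to $f(\mathbf y,\mathbf u)$, and hence in $L^1$.

For the converse, choose $\lambda$ with $E_{\lambda_k}(\mathbf u)\le2^{-k}$ for all $k$. The bracket in (6) then equals $0$ at $\mathbf u$, while $w_n^\lambda(t,x,z)\ge w(t,x,z)=0$. □

## 8 Characterization with a single filter

Let $W^\nu$ solve (4) with $n=1$ and rate $\nu$. This equation is posed in the fixed dimension $N+M+3$. Define
$$\beta(t,x,z)=\inf\{b:\ W^\nu(t,x,z,0,b)\le0\ \text{for some integer }\nu\ge1\}.$$
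For $\mu\in\mathcal R_t$, let $\bar{\mathbf u}(s)$ be the mean of $\mu_s$, and put
$$\operatorname{Var}\mu=\int_t^T\!\!\int_U|u-\bar{\mathbf u}(s)|^2\,\mu_s(du)\,ds.$$

**Proposition 8.1.** *Suppose (H₁)–(H₄).*

*(i) $\beta(t,x,z)=\inf\{\operatorname{Var}\mu:\ \mu\in\mathcal R_t,\ J(\mu)\le z\}$. In particular $\beta=0$ on $\mathcal F$.*

*(ii) Let $z\in\mathcal F^\#$, and suppose that the relaxed controls with $J(\mu)=z$ generate only finitely many trajectories. Then $z\in\mathcal F$ if and only if $\beta(t,x,z)=0$.*

*Proof.* (i) By density and continuity, the infimum defining $W^\nu$ is a minimum over $\mathcal R_t$. Under $\mu$, the filter is driven by $\bar{\mathbf u}$, and the budget decreases by
$$\int_t^T\!\!\int_Uu\cdot(u-\boldsymbol\xi(s))\,\mu_s(du)\,ds=\operatorname{Var}\mu+E_\nu(\bar{\mathbf u}).$$
Thus $W^\nu(t,x,z,0,b)\le0$ exactly when some $\mu$ satisfies $J(\mu)\le z$ and $\operatorname{Var}\mu+E_\nu(\bar{\mathbf u})\le b$. Conclude by Lemma 4.1(i).

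(ii) Let $\beta(t,x,z)=0$. There are $\mu^j$ with $J(\mu^j)=z$ and $\operatorname{Var}\mu^j\to0$. After extracting a subsequence, they all have the same trajectory $\mathbf y$, and the variance of $\mu_s^j$ tends to $0$ for almost every $s$.

Put $r_j(s)=\int_U\ell(s,\mathbf y(s),u)\,\mu_s^j(du)$. Suppose that $r_j<r_i$ on a set of positive measure. Replacing $\mu^i$ by $\mu^j$ on that set keeps the trajectory and lowers $\Phi$. This contradicts $z\in\mathcal F^\#$. So all the $r_j$ agree almost everywhere with one function $r$.

For almost every $s$, a subsequence of $(\mu_s^j)_j$ converges to a Dirac mass. Hence
$$(\dot{\mathbf y}(s),r(s))\in\{(f(\mathbf y(s),u),\ell(s,\mathbf y(s),u)):u\in U\}.$$
By Filippov's measurable selection lemma [9], some $\mathbf u\in\mathcal U_t$ realizes this inclusion almost everywhere. Then $J(\mathbf u)=z$, so $z\in\mathcal F$. The other implication follows from (i). □

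We now show that the finiteness assumption holds generically at properly efficient points. Let $\mathcal V$ be the Banach space of functions on $[0,T]\times\mathbb R^N$ with bounded continuous derivatives up to a fixed order, at least one. For $V\in\mathcal V$, the running cost $\ell+V$ satisfies (H₃).

For $\pi=(t,x,a)\in[0,T]\times\mathbb R^N\times\mathbb R$, $\mu\in\mathcal R_0$ and $\kappa\in\mathbb N$, let $\mathbf y$ be the trajectory from $(t,x)$ under $\mu|_{[t,T]}$. Put
$$I_V(\pi,\mu)=\int_t^TV(s,\mathbf y(s))\,ds,\qquad Q_V^\kappa(\pi,\mu)=\Phi(\mu)+I_V(\pi,\mu)+\kappa(\Psi(\mu)-a)^+ .$$
These functions are continuous in $(V,\pi,\mu)$. By Gronwall's lemma, they are locally Lipschitz in $\pi$, uniformly in $\mu$ and for $V$ in bounded sets.

**Lemma 8.2.** *Suppose (H₁)–(H₄). There is a residual set $\mathcal G\subset\mathcal V$ such that, for all $V\in\mathcal G$, all $\pi$ and all $\kappa$, the minimizers of $Q_V^\kappa(\pi,\cdot)$ generate finitely many trajectories.*

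*Proof.* Let $\mathcal E\subset\mathcal V$ be a countable set that is uniformly dense in $C_0([0,T]\times\mathbb R^N)$. Put $k=N+3$.

**Step 1. Exceptional sets.** Fix the following data: an integer $\kappa$, a compact box $\Pi$ of parameters, functions $V_1,\dots,V_k\in\mathcal E$, a point $q\in\mathbb Q^k$ and a rational $r>0$. Write $I=(I_{V_1},\dots,I_{V_k})$.

Let $\Sigma$ be the set of $V$ for which some $\pi\in\Pi$ has the following property: for every unit vector $e\in\mathbb R^k$, there is a minimizer $\mu$ of $Q_V^\kappa(\pi,\cdot)$ with $e\cdot(I(\pi,\mu)-q)\le-r$. The set $\Sigma$ is closed, by continuity and the compactness of $\Pi$ and $\mathcal R_0$.

We show that its interior is empty. Fix $V_0\in\mathcal V$. For $|\theta|\le1$, put
$$V_\theta=V_0+\sum_i\theta_iV_i,\qquad v(\pi,\theta)=\min_\mu Q^\kappa_{V_\theta}(\pi,\mu)-\theta\cdot q .$$
The function $v$ is Lipschitz in $\pi\in\Pi$, with a constant $L$ independent of $\theta$.

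Suppose that $V_\theta\in\Sigma$, with parameter $\pi$. Taking $e$ in the direction of $\theta'-\theta$ gives
$$v(\pi,\theta')\le v(\pi,\theta)-r|\theta'-\theta| .$$
If also $V_{\theta'}\in\Sigma$, with parameter $\pi'$, we add the symmetric inequality and obtain $r|\theta-\theta'|\le L|\pi-\pi'|$. So $\{\theta:|\theta|\le1,\ V_\theta\in\Sigma\}$ is a Lipschitz image of a subset of $\mathbb R^{N+2}$. It is therefore Lebesgue null in $\mathbb R^{N+3}$, and $V_0$ is not interior to $\Sigma$.

Let $\mathcal G$ be the complement of the union of all these sets $\Sigma$, with $\Pi$ running through a countable exhaustion. It is residual.

**Step 2. Finiteness.** Let $V\in\mathcal G$ and $t<T$; the case $t=T$ is trivial. Associate with each minimizing trajectory the measure $ds\otimes\delta_{\mathbf y(s)}$.

Suppose that $k+1$ of these measures are affinely independent. Since $\mathcal E$ separates measures, there are $V_1,\dots,V_k\in\mathcal E$ for which the corresponding values of $I$ are the vertices of a nondegenerate simplex. This simplex contains a ball with rational centre and radius. Then $V$ lies in one of the sets $\Sigma$, a contradiction.

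Hence the measures span a finite-dimensional space. Choose minimizing trajectories $\mathbf y_1,\dots,\mathbf y_D$ whose measures form a basis. For any minimizing trajectory $\mathbf y$, there are constants $\alpha_i$ such that
$$\delta_{\mathbf y(s)}=\sum_i\alpha_i\,\delta_{\mathbf y_i(s)}\qquad\text{for all }s\in[t,T].$$
This follows by testing against products of a function of $s$ and a function of $x$, and using continuity.

Thus $\mathbf y(s)$ is the unique point $x'$ for which $\sum_{i:\,\mathbf y_i(s)=x'}\alpha_i=1$. So $\mathbf y$ is determined by the collection of subsets of $\{1,\dots,D\}$ over which the $\alpha_i$ sum to $1$. There are finitely many such collections. □

**Theorem 8.3.** *Suppose (H₁)–(H₄). For every $V$ in a residual, hence dense, subset of $\mathcal V$, the problem with running cost $\ell+V$ satisfies*
$$\mathcal F_p(t,x)=\{z\in\mathcal F_p^\#(t,x):\ \beta(t,x,z)=0\}\qquad\text{for all }(t,x)\in[0,T]\times\mathbb R^N. \tag{8}$$

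*Proof.* Let $V\in\mathcal G$ and $z\in\mathcal F_p^\#(t,x)$. We may take $\kappa$ in (1) to be an integer. With $\pi=(t,x,z_2)$, the first inequality in (1) says that $Q_V^\kappa(\pi,\cdot)\ge z_1$. Equality holds at every relaxed control with perturbed cost vector $z$.

By Lemma 8.2, these controls generate finitely many trajectories. Proposition 8.1(ii) then shows that $z\in\mathcal A$ exactly when $\beta(t,x,z)=0$. Finally, $\mathcal F_p=\mathcal A\cap\mathcal F_p^\#$. □

## 9 Examples and optimality of the characterization

Formula (7) is a Suslin operation on closed sets, which is the operation that generates the analytic sets. We show that this complexity is really present. We use two classical facts [14]: every nonempty analytic set is a continuous image of $\mathbb N^{\mathbb N}$, and every segment contains an analytic set that is not Borel.

**Theorem 9.1.** *A nonempty set $S\subset\mathbb R^2$ is the Pareto front of some problem satisfying (H₁)–(H₄) if and only if it is a bounded analytic antichain. The problem can be taken autonomous, with $N=4$ and globally Lipschitz data. If $S$ is moreover dense in the segment $L=\{(a,-a):|a|\le1\}$, the data can be taken of class $C^\infty$, and then $\mathcal F^\#=L$.*

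*Proof.* A front is a bounded antichain. The set $\mathcal A$ is analytic, since $\mathcal U_t$ is Polish and $J$ is continuous. By Lemma 2.2, $\mathcal F$ is the union of $\mathcal A\cap\mathcal F^\#$ and a countable set. As $\mathcal F^\#$ is Borel, $\mathcal F$ is analytic.

Conversely, let $S$ be a nonempty bounded analytic antichain.

**Step 1. Coding of $S$.** Let $\Omega$ be the Cantor space of binary sequences $(\omega_k)_{k\ge1}$. Let $\Omega_\infty$ consist of the sequences with infinitely many ones. It is homeomorphic to $\mathbb N^{\mathbb N}$, so there is a continuous surjection $\omega\mapsto a_\omega$ from $\Omega_\infty$ onto $S$.

Let $D$ be the closure of its graph in $\Omega\times\mathbb R^2$. Then $D$ is compact. For $\omega\in\Omega_\infty$, continuity shows that $(\omega,a)\in D$ exactly when $a=a_\omega$.

**Step 2. A family of disjoint curves.** Put $\sigma_k(s)=\operatorname{dist}(s,4^{-k}\mathbb Z)$ and $\sigma_\infty=0$. For $j\ge1$, let $k_j(\omega)=\inf\{k\ge j:\omega_k=1\}$. Define $q_\omega$ on $[1,2]$ by
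$$q_\omega(1)=3\sum_k4^{-k}\omega_k\in[0,1],\qquad q_\omega(s)=q_\omega(1)+\sigma_{k_j(\omega)}(s)\quad\text{for }s\in[1+2^{-j},1+2^{1-j}].$$
The sawtooth term vanishes at both ends of its interval, and it is at most $4^{-j}/2$. So $q_\omega$ is well defined and 1-Lipschitz. Moreover,
$$|\dot q_\omega|=1\ \text{almost everywhere}\iff\omega\in\Omega_\infty. \tag{9}$$

Suppose that $\omega$ and $\omega'$ first differ at the index $k$. Then $|q_\omega(1)-q_{\omega'}(1)|$ lies between $2\cdot4^{-k}$ and $4\cdot4^{-k}$. For each $j$, the numbers $k_j(\omega)$ and $k_j(\omega')$ are either equal or both at least $k$. So the sawtooth terms differ by at most $4^{-k}/2$, and
$$4^{-k}\le|q_\omega(s)-q_{\omega'}(s)|\le5\cdot4^{-k}\qquad\text{for all }s\in[1,2]. \tag{10}$$
Hence $(s,\omega)\mapsto(s,q_\omega(s))$ is a homeomorphism of $[1,2]\times\Omega$ onto its image. Since $\Omega$ is totally disconnected, a continuous function on $(1,2]$ with graph in this image coincides with a single $q_\omega$.

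**Step 3. The control problem.** Let $B$ be the closed convex hull of $S$, and let $C=2\max_{v\in B}|v|$. Take a smooth function $\chi\ge0$ with support in $(0,1)$ and integral $1$. Put $\vartheta(\tau)=\int_\tau^\infty\chi$.

The state is $x=(\tau,a,q)\in\mathbb R\times\mathbb R^2\times\mathbb R$, and the control is $(v,e)\in U=B\times\{-1,1\}$. We take $T=2$, the initial condition $(t,x)=(0,0)$, and the dynamics
$$\dot\tau=1,\qquad \dot a=\chi(\tau)v,\qquad \dot q=e .$$
The set
$$K=\{\tau\le1\}\cup\{(s,a,q_\omega(s)):\ s\in[1,2],\ (\omega,a)\in D\}$$
is closed. Let $\rho\ge0$ be a bounded Lipschitz function of class $C^\infty$ whose zero set is $K$. A series of bump functions with rapidly decreasing coefficients provides one. With $d(a)=\operatorname{dist}(a,S)$, put
$$\varphi=a_1+d(a),\qquad \ell=\rho,\qquad \psi=a_2+d(a)+\rho-C\vartheta(\tau).$$

For any control, $a(s)$ equals a constant $\bar a\in B$ on $[1,2]$. For $s\le1$ we have $|a(s)-\bar a|\le\frac C2\vartheta(s)$. As $a\mapsto a_2+d(a)$ is 2-Lipschitz, it follows that $\psi(\mathbf y(s))\le\psi(\mathbf y(1))$ for $s\le1$. Therefore
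$$J(\mathbf u)=\bar a+d(\bar a)\mathbf 1+\Big(\int_1^2\rho(\mathbf y)\,ds,\ \max_{[1,2]}\rho(\mathbf y)\Big). \tag{11}$$

**Step 4. The front.** Suppose that the trajectory stays in $K$. By Step 2, $q=q_\omega$ on $(1,2]$ for some $\omega$ with $(\omega,\bar a)\in D$. Since $|\dot q|=1$, (9) gives $\omega\in\Omega_\infty$. Hence $J(\mathbf u)=\bar a=a_\omega\in S$.

Every $a_\omega$ is attained in this way. Take $v\equiv a_\omega$, steer $q$ to $q_\omega(1)$ during $[0,1]$ with at most one switch, and then use $e=\dot q_\omega$.

Suppose now that the trajectory leaves $K$. Both entries of the last term in (11) are then positive. A point $a'\in\overline S$ nearest to $\bar a$ satisfies $a'\le\bar a+d(\bar a)\mathbf 1<J(\mathbf u)$. So some point of $S$ is strictly below $J(\mathbf u)$.

We have shown that $S\subset\mathcal A\subset S+\mathbb R_+^2$. Consequently $\mathcal F=\operatorname{Min}S=S$ and $\mathcal F^\#=\operatorname{Min}\overline S$.

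If $S$ is dense in $L$, then $B=\overline S=L$ and $d(\bar a)=0$. The argument is unchanged when $d$ is deleted from $\varphi$ and $\psi$, and the data are then smooth. □

**Corollary 9.2.** *There is a problem with $C^\infty$ data satisfying (H₁)–(H₄) whose convexified front is a segment and whose Pareto front is not Borel. For this problem, Theorem 5.1(i) and (ii) fail if $\Lambda$ is replaced by any countable subset. Formula (8) fails as well.*

*Proof.* Take a non-Borel analytic subset of $L$ and add a countable dense subset of $L$. The resulting set $S$ is analytic and not Borel. Apply Theorem 9.1.

A countable subset of $\Lambda$ would give in (7) a Borel set $Z$ with $Z+\mathbb R_+^2=Z$. Then $Z\ne S+\mathbb R^2_+$, because the latter set meets $L$ in $S$. Also
$$\operatorname{Min}Z=Z\setminus\bigcup_{j\ge1}\big((Z+(1/j,0))\cup(Z+(0,1/j))\big)$$
is Borel, so it differs from $S$.

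Finally, $\mathcal F_p^\#=L$ and $\mathcal F_p=S$, while $\{\beta=0\}=\bigcap_j\bigcup_\nu\{z:W^\nu(t,x,z,0,1/j)\le0\}$ is Borel. □

More generally, this front cannot be obtained from the level sets of countably many continuous or semicontinuous value functions by countable unions, intersections and complements.

**Remark 9.3.** Take $S=\{(0,1)\}\cup\{(1/j,-1/j):j\ge2\}$. Then $\mathcal F=S$, whereas $\mathcal F^\#=\{(0,0)\}\cup\{(1/j,-1/j):j\ge2\}$. The Pareto point $(0,1)$ is at distance $1$ from $\mathcal F^\#$. So the exceptional points in Theorem 5.1(iii) do occur, and part (ii) is needed to find them. The example also shows that the proximity statement in [7, Theorem 3.1(iii)] requires an additional assumption. We have not used that statement.

## 10 Conclusion

Under (H₁)–(H₄), the Pareto, weak Pareto and ε-Pareto fronts of the nonconvexified problem are determined exactly by viscosity solutions of HJB equations. Nearly optimal controls of the auxiliary problems yield exact Pareto controls as strong limits.

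The general formula involves a sequence of filter rates and equations of growing dimension, and we make no claim about its numerical efficiency. Theorem 9.1 shows that no Borel formula can replace it in general. One sequence of rates suffices up to a part of the front of arbitrarily small length. For generic time-dependent running costs, one filter suffices for the properly efficient points.
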